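# Optimal concentration of convex statistics under finitely many moment conditions, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best concentration inequality for $n$ independent random variables that share $m$ prescribed moments is the value of a nonconvex problem over product measures. We give a formula for this value for every event on which the empirical measure leaves a convex set. Such events include deviations of sums, norms of sums, suprema of empirical processes and self-normalized sums. When the moment vector is interior to its range, which can always be arranged, the optimal bound is $\exp(-I+O(m\log(2+I/m)))$. Here $I$ is the infimum, over the event, of the logarithm of an explicit maximum of product-functions. The implied constant is universal, heavy tails are allowed, and the order of the remainder cannot be improved in general.

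Three consequences hold for these events, each up to a factor $(2+m^{-1}\log(1/\delta))^{O(m)}$ at probability level $\delta$. One inequality implies all valid ones. An arbitrary union of events is no more likely than the worst of them. Independence can be relaxed to linear constraints on the joint law.

## Introduction.

A concentration inequality turns independence and a few moments into a bound on the probability of a deviation. For example, Hoeffding (1963) showed that independent variables in $[0,1]$ with mean $\mu$ satisfy, for $0\le t\le 1-\mu$,
$$\mathbb P\Big(\sum_{i=1}^n X_i\ge n(\mu+t)\Big)\le e^{-n\,\mathrm{kl}(\mu+t,\mu)},$$
where $\mathrm{kl}$ is the binary relative entropy. Other moments and other statistics usually call for a new proof, and for a separate argument to show that the result is tight. We look for a rule that reads the best bound directly from the moments and the event.

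Let $g:\mathcal X\to\mathbb R^m$ be measurable, and let $\mathcal P_\mu$ be the set of laws on $\mathcal X$ under which $g$ is integrable with mean $\mu$. The best bound for a measurable set $S\subset\mathcal X^n$ is
$$\rho_n(S)=\sup_{p_1,\dots,p_n\in\mathcal P_\mu}(p_1\otimes\cdots\otimes p_n)(S).\tag{1}$$
Without independence, such problems are linear in the law and can be treated by duality and semidefinite programming (Isii 1964, Bertsimas and Popescu 2005, Lasserre 2008). Independence makes (1) nonconvex. Moucer, Taylor and Bach (2024) proposed to bound it by optimizing over upper functions $H\ge\mathbf 1_S$, chiefly products and polynomials. They improved several classical inequalities numerically, and asked how tight such bounds are and how to reconstruct worst-case distributions.

Sharp answers are known for particular sums. Bentkus (2004) compared bounded variables with two-point ones, and Ling (2026) proved Samuels' conjecture for nonnegative variables with given means. For i.i.d. sums with a known law, Hahn and Klass (1997) determined the tail exponent within a factor of two. For general moment classes, Pandit and Meyn (2006) identified the worst-case large deviation rate. Their result is asymptotic, with the event on the empirical measure fixed as $n\to\infty$.

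The statistic behind their rate is a form of empirical likelihood (Owen 1990), known in bandit theory as KL-inf (Honda and Takemura 2010). Agrawal, Juneja and Koolen (2021) bounded its tail with a loss polynomial in $n$, and observed that it dominates Chernoff-type bounds up to this loss. Bounds free of $n$ were obtained by Agrawal (2020) for multinomial laws and by Ming et al. (2026) for one mean constraint. To our knowledge, no finite-sample converse for general moments and statistics has been published.

**Research questions and assumptions.** We ask for the size of (1), uniformly in $n$, $g$, $\mu$ and $S$. Singletons of $\mathcal X$ are assumed measurable, and we work under the following condition.

**Assumption 1.** *We have $m\ge1$, and $\mu$ lies in the interior of the convex hull of $g(\mathcal X)$.*

This is a normalization. If $\mathcal P_\mu$ is nonempty and $\mu$ is a boundary point, every feasible law is carried by the preimage of a supporting hyperplane. One can then restrict $\mathcal X$ and drop a constraint. Inequality constraints are covered by adding nonnegative slack coordinates to $\mathcal X$.

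Write $\hat p_x=\frac1n\sum_i\delta_{x_i}$. We call a measurable set $S$ a *deviation event* if
$$S=\{x\in\mathcal X^n:\hat p_x\notin\mathcal C\}$$
for some convex set $\mathcal C$ of finitely supported laws. Thus $\{T(\hat p_x)\ge t\}$ and $\{T(\hat p_x)>t\}$ are deviation events for every quasi-convex statistic $T$, provided they are measurable. Examples are
$$\sum_i x_i\ge t,\qquad\Big\|\sum_i\phi(x_i)\Big\|\ge t,\qquad\sup_{f\in\mathcal F}\sum_i f(x_i)\ge t,\qquad\sum_i x_i\ge t\Big(\sum_i x_i^2\Big)^{1/2}\ \ (t\ge0),$$
for any norm, any vector-valued map $\phi$ and any function class $\mathcal F$.

Problem (1) lies between two others. Let $\rho_n^{\rm iid}(S)$ be its value when $p_1=\dots=p_n$. Let $\rho_n^{\rm LP}(S)$ be the supremum of $\pi(S)$ over all laws $\pi$ on $\mathcal X^n$ such that
$$\mathbb E_\pi[\,g(X_i)\mid (X_j)_{j\ne i}\,]=\mu\quad\text{for all }i.\tag{2}$$
This is a linear program in $\pi$, in general of infinite dimension. Condition (2) is a version of the co-validity of Ming et al. (2026).

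Finally, define
$$u_\lambda(z)=1+\lambda^\top(g(z)-\mu),\qquad\Lambda=\{\lambda\in\mathbb R^m:u_\lambda\ge0\text{ on }\mathcal X\},$$
$$I(x)=\max_{\lambda\in\Lambda}\sum_{i=1}^n\log u_\lambda(x_i),\qquad I(S)=\inf_{x\in S}I(x),\qquad R(s)=m\log\Big(2+\frac sm\Big).$$
With equal factors, the variational bound of Moucer et al. is $\inf_\lambda\sup_{x\in S}\prod_i u_\lambda(x_i)^{-1}$. The quantity $e^{-I(S)}$ is the same expression with the infimum and supremum exchanged, so that each point of $S$ chooses its own product-function.

**Contributions.** Our main result is that this exchange gives the value of (1), up to a small remainder.

**Theorem 1.** *There is a universal constant $C$ with the following property. Under Assumption 1, for every $n\ge1$ and every nonempty deviation event $S$, the number $I=I(S)$ satisfies*
$$e^{-I-CR(I)}\le\rho_n^{\rm iid}(S)\le\rho_n(S)\le\rho_n^{\rm LP}(S)\le e^{-I+3R(I)}.$$
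*The lower bound is achieved by i.i.d. draws from a law in $\mathcal P_\mu$ with at most $CR(I)$ atoms.*

In particular, $\log(1/\rho_n(S))/I(S)\to1$ whenever $I(S)/m\to\infty$, however the other data vary. No exponential moment is needed, and $n$ may be small or large. The upper bound is short, and the main work is the lower bound. We also prove the following.

1. For deviation events, the tail bound for $I(X)$ implies every valid concentration inequality, and union bounds cost nothing more, both up to factors $e^{O(R(\log(1/\delta)))}$ (Corollary 1).
2. For power moments and sums on an interval, bounded or not, $I(S)$ is determined by samples with at most $m+2$ distinct values. For fixed $m$ and rational data, it is computable in polynomial time (Proposition 3).
3. The order $R(I)$ is optimal for $m\ge3$ and $I\ge2m$. Upper functions that are affine in each $g(x_i)$ cannot prove Theorem 1 (Section 3.3).
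4. The formula extends to blocks with different moments and to a prescribed average moment. For i.i.d. variables, a penalized version holds for every measurable event (Section 4).

**Outline of the paper.** Section 1 constructs one family of upper functions that serves all events. Section 2 constructs the matching distributions and proves Theorem 1. Section 3 gives consequences and examples, and Section 4 gives the extensions. Assumption 1 is in force throughout.

## 1. A universal upper function.

We first record the optimality conditions for $I(x)$. We then bound $e^{(1-\varepsilon)I(x)}$ by a function whose expectation is known.

### 1.1. The maximal product-function.

By Assumption 1, the convex hull of $g(\mathcal X)$ contains a ball around $\mu$. Hence $\Lambda$ is compact and convex, and it contains $0$. It follows that $0\le I(x)<\infty$. The function $I$ is measurable, since $e^I$ is a supremum over a countable dense subset of $\Lambda$.

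Given $x$, fix a maximizer $\hat\lambda$ and put
$$\ell_i=\log u_{\hat\lambda}(x_i),\qquad w_i^\lambda=e^{-\ell_i}u_\lambda(x_i)\ge0\quad(\lambda\in\Lambda).$$
The $\ell_i$ are finite and sum to $I(x)$. We will use the inequality
$$e^{-s}-1+s\ge\frac{s^2}{2+|s|},\qquad s\in\mathbb R.\tag{3}$$
For $s\le0$ the left side is at least $s^2/2$. For $s\ge0$, (3) says that the convex function $(2+s)e^{-s}$ lies above its tangent $2-s$.

**Lemma 1.** *For every $\lambda\in\Lambda$ we have $\sum_i w_i^\lambda\le n$. Moreover, $\sum_i\ell_i^2/(2+|\ell_i|)\le I(x)$.*

**Proof.** The derivative of the objective at $\hat\lambda$ in the direction $\lambda-\hat\lambda$ is $\sum_i(w_i^\lambda-1)$, and it is nonpositive. Taking $\lambda=0$ gives $\sum_i(e^{-\ell_i}-1+\ell_i)\le I(x)$. Now apply (3). ∎

In Hoeffding's setting, concavity of the logarithm gives $I(x)\ge n\,\mathrm{kl}(\frac1n\sum_i x_i,\mu)$, with equality on $\{0,1\}^n$. So $I(S)$ equals Hoeffding's exponent when $n(\mu+t)$ is an integer.

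### 1.2. Averaging over subsamples.

Let $d\lambda$ be Lebesgue measure on the linear span of $\Lambda$, or the unit mass at $0$ if $\Lambda=\{0\}$. For $A\subset[n]=\{1,\dots,n\}$, set
$$Z_A(x)=\int_\Lambda\prod_{i\in A}u_\lambda(x_i)\,d\lambda .$$
This is positive, because $u_\lambda\ge1/2$ for $\lambda\in\Lambda/2$. For $0<\varepsilon<1$, define
$$H_\varepsilon(x)=\sum_{A\subset[n]}\varepsilon^{|A|}(1-\varepsilon)^{n-|A|}\,\frac{Z_{[n]}(x)}{Z_A(x)}.$$
The integral $Z_{[n]}$ is a universal portfolio in the sense of Cover (1991). Dividing by the integral over a training sample is the device of Berger and Pericchi (1996). The contraction of $\Lambda$ used below follows Blum and Kalai (1999).

**Proposition 1.** *Under every law satisfying (2), $\mathbb E\,H_\varepsilon(X)=1$. For every $x$,*
$$H_\varepsilon(x)\ge\varepsilon^m e^{(1-\varepsilon)I(x)}.$$

**Proof.** Let $A\subset A'$ and $i\notin A'$. Then $Z_{A'\cup\{i\}}=Z_{A'}\,u_{\bar\lambda}(x_i)$, where $\bar\lambda\in\Lambda$ is the barycenter of the measure $\prod_{j\in A'}u_\lambda(x_j)\,d\lambda$. None of $\bar\lambda$, $Z_{A'}$ and $Z_A$ depends on $x_i$. By (2), adding $i$ to $A'$ does not change $\mathbb E[Z_{A'}/Z_A]$. Starting from $A'=A$ gives $\mathbb E[Z_{[n]}/Z_A]=1$.

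Now fix $x$, and let $A$ contain each index independently with probability $\varepsilon$. Put $W_A=\int_\Lambda\prod_{i\in A}w_i^\lambda\,d\lambda$. Since $w_i^\lambda$ is affine in $\lambda$ and $w_i^{\hat\lambda}=1$,
$$\mathbb E_A W_A=\int_\Lambda\prod_{i=1}^n(1-\varepsilon+\varepsilon w_i^\lambda)\,d\lambda=\int_\Lambda\prod_{i=1}^n w_i^{(1-\varepsilon)\hat\lambda+\varepsilon\lambda}\,d\lambda\le\varepsilon^{-m}W_{[n]}.$$
Also $Z_{[n]}/Z_A=\exp(\sum_{i\notin A}\ell_i)\,W_{[n]}/W_A$. Two applications of Jensen's inequality give
$$\log H_\varepsilon\ge(1-\varepsilon)I(x)+\log W_{[n]}-\mathbb E_A\log W_A\ge(1-\varepsilon)I(x)+m\log\varepsilon.\qquad∎$$

Given $s\ge0$, take $\varepsilon=m/(2m+s)$. Then $\varepsilon\le1/2$, $\varepsilon^{-m}=e^{R(s)}$ and $\varepsilon s\le m\le\frac32R(s)$. Under (2), Markov's inequality gives
$$\mathbb P(I(X)\ge r)\le e^{R(s)-(1-\varepsilon)r}\quad(r\in\mathbb R),\qquad\text{and so}\qquad\mathbb P(I(X)\ge s)\le e^{-s+3R(s)}.\tag{4}$$

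## 2. Reconstructing near-extremal distributions.

We now show that each point $x$ of a deviation event yields a feasible law that gives the event probability about $e^{-I(x)}$.

The natural candidate puts mass $e^{-\ell_i}/n$ at $x_i$. If the $x_i$ are distinct, however, it reproduces the sample up to order only with probability $e^{-I(x)}n!/n^n$. The lost factor is exponential in $n$, and the usual method of types does not recover it. We first replace $x$ by a sample with $O(R(I(x)))$ distinct values. We then count enough nearby samples to remove the remaining dependence on $n$.

### 2.1. From a sample to a feasible distribution.

For a real function $f$ on $\{x_1,\dots,x_n\}$, define
$$S_{x,f}=\Big\{y\in\{x_1,\dots,x_n\}^n:\sum_i f(y_i)\ge\sum_i f(x_i)\Big\}.$$

**Lemma 2.** *If $S$ is a deviation event and $x\in S$, then $S_{x,f}\subset S$ for some $f$.*

**Proof.** The measures $\hat p_y$ with $y\in\{x_1,\dots,x_n\}^n\setminus S$ form a finite subset of $\mathcal C$. Their convex hull is a compact subset of $\mathcal C$, so it does not contain $\hat p_x$. Let $f$ separate it strictly from $\hat p_x$. If there is no such $y$, take $f=0$. ∎

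**Lemma 3.** *Let $\nu$ be a finitely supported nonnegative measure with $\int u_\lambda\,d\nu\le1$ for all $\lambda\in\Lambda$, and let $0<c<1$. Then some $p\in\mathcal P_\mu$ satisfies $p\ge c\nu$ and has at most $m+1$ atoms more than $\nu$. In particular, $\rho_n^{\rm iid}(S)\ge\nu^{\otimes n}(S)$ for every measurable $S$.*

**Proof.** Put $G(z)=(1,g(z)-\mu)$, and let $\mathcal K$ be the convex cone generated by $G(\mathcal X)$. By Assumption 1, $e_0=(1,0)$ is interior to $\mathcal K$. Thus every nonzero linear form that is nonnegative on $\mathcal K$ is a positive multiple of $(1,\lambda)$ for some $\lambda\in\Lambda$.

The hypothesis therefore says that $e_0-\int G\,d\nu$ lies in the closure of $\mathcal K$. Hence
$$e_0-c\int G\,d\nu=(1-c)e_0+c\Big(e_0-\int G\,d\nu\Big)\in\mathcal K.$$
By Carathéodory's theorem, this vector equals $\int G\,d\nu'$ for a nonnegative measure $\nu'$ with at most $m+1$ atoms. Take $p=c\nu+\nu'$. The last claim follows by letting $c\to1$. ∎

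### 2.2. Samples with few distinct values.

The next estimate replaces the polynomial factor in $n$ of the method of types by a factor linear in the exponent.

**Lemma 4.** *Let $k_1,\dots,k_K$ be positive integers with sum $n$. Let $\nu_1,\dots,\nu_K>0$ have sum at most $1$, let $f\in\mathbb R^K$, and put $D=\sum_j k_j\log(k_j/(n\nu_j))$. Then $D\ge0$ and*
$$\sum_N\frac{n!}{N_1!\cdots N_K!}\prod_j\nu_j^{N_j}\ge\frac{e^{-D-7K}}{1+D},$$
*where $N$ ranges over the nonnegative integer vectors with sum $n$ and $\langle N,f\rangle\ge\langle k,f\rangle$.*

**Proof.** Put $s_j=\log(k_j/(n\nu_j))$. Since $\sum_j k_je^{-s_j}\le n$, inequality (3) gives
$$\sum_j\frac{k_js_j^2}{2+|s_j|}\le D.$$
Hence $D\ge0$ and $|s_j|\le D+2$. It follows that $k_js_j^2\le D(D+4)$, so $\sqrt{k_j}\,|s_j|\le D+2$ for every $j$.

Assume that $k_K$ is the largest $k_j$, and put $\Pi=\prod_{j<K}\sqrt{k_j}$. Consider the integer vectors $y$ with
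$$0\le y_j\le\sqrt{k_j}\quad(j<K),\qquad y_K=-\sum_{j<K}y_j.$$
There are at least $\Pi$ of them. Each satisfies $0\le-y_K\le(K-1)\sqrt{k_K}$ and $|\langle y,s\rangle|\le2K(D+2)$.

Sort these vectors by the integer parts of $-y_K/\sqrt{k_K}$ and of $\langle y,s\rangle$. There are at most $10K^2(1+D)$ classes. In a largest class, choose $y^0$ minimizing $\langle y,f\rangle$. For each $y$ in this class, the vector $N=k+y-y^0$ has sum $n$ and satisfies
$$|N_j-k_j|\le\sqrt{k_j}\ \text{ for all }j,\qquad\langle N,f\rangle\ge\langle k,f\rangle,\qquad\langle N,s\rangle\le D+1.$$
In particular, $0\le N_j\le2k_j$. The corresponding term of the sum equals
$$e^{-\langle N,s\rangle}\,\frac{n!\,e^n}{n^n}\prod_j\frac{k_j^{N_j}e^{-k_j}}{N_j!}.$$

Stirling's bounds give $n!\,e^n/n^n\ge\sqrt{k_K}$, and $a!\le e\sqrt a\,(a/e)^a$ for $a\ge1$. Also $a\log(a/b)-a+b\le(a-b)^2/b$ for $a,b>0$. So each factor of the product with $N_j\ge1$ is at least $e^{-2}/\sqrt{2k_j}\ge e^{-3}/\sqrt{k_j}$. If $N_j=0$, then $k_j=1$ and the last bound holds too.

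We have found at least $\Pi/(10K^2(1+D))$ terms, each at least $e^{-D-1-3K}/\Pi$. Since $10eK^2\le e^{4K}$, the lemma follows. ∎

### 2.3. Reducing the number of distinct values.

Carathéodory's theorem produces sparse real weights, whereas a sample needs integer multiplicities. Rounding is cheap for indices with $|\ell_i|\le1$. For the other indices we use the following lemma. It combines the exchange argument of Eisenbrand and Shmonin (2006) with the partial colouring method of Beck (1981).

**Lemma 5.** *Let $B$ be a finite set, $V\subset\mathbb R^B$ a subspace of dimension at most $d$ with $d\ge1$, $f\in\mathbb R^B$ and $0<\theta\le1$. There is a nonnegative integer vector $k$ such that*
$$\sum_i k_i=|B|,\qquad\sum_i k_if_i\ge\sum_i f_i,\qquad\Big|\sum_i(k_i-1)v_i\Big|\le\theta\sum_i v_i\quad\text{for all nonnegative }v\in V,$$
*and $k$ has at most $K_0=\max\{32\log(|B|+1),\,16d\log(128/\theta)\}$ nonzero entries.*

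**Proof.** Start from $k=(1,\dots,1)$. Suppose that the current support $J$ has size $K>K_0$, and put $\eta=4e^{-K/(16d)}\le1/32$.

Give the restriction of $V$ to $J$ the norm $\|v\|=\sum_{i\in J}k_i|v_i|$. For $U\subset J$, the linear form $\xi_U(v)=\sum_{i\in U}k_iv_i$ lies in the dual unit ball. By the usual volume bound, this ball is covered by at most $(3/\eta)^d<e^{K/16}$ balls of radius $\eta$.

Sort the subsets $U$ by $|U|$, by $\sum_{i\in U}k_i$, and by the first ball that contains $\xi_U$. Since $(|B|+1)^2\le e^{K/16}$, some class has more than $2^Ke^{-K/8}$ members. By Hoeffding's inequality, a Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ members. So this class contains $U$ and $U'$ with $|U\triangle U'|>K/4$. As $|U|=|U'|$, both set differences have more than $K/8$ elements.

Name the two sets so that $\sum_Uk_if_i\ge\sum_{U'}k_if_i$. Double $k_i$ on $U\setminus U'$, and set it to zero on $U'\setminus U$. This step preserves $\sum_i k_i$, does not decrease $\sum_i k_if_i$, and leaves a support of size less than $7K/8$. For nonnegative $v\in V$, it changes $\sum_i k_iv_i$ by $\xi_U(v)-\xi_{U'}(v)$, that is, by a factor in $[1-2\eta,1+2\eta]$.

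Repeat until the support has size at most $K_0$. Read backwards, the sizes at which steps were taken are at least $(8/7)^jK_0\ge(1+j/7)K_0$, for $j=0,1,\dots$. Put $a=e^{-K_0/(16d)}\le\theta/128$, so that $a^{1/7}\le1/2$. The sum of the numbers $2\eta$ over all steps is at most
$$\sum_{j\ge0}8a^{1+j/7}\le16a\le\theta/8.$$
The product of the factors therefore lies in $[1-\theta,1+\theta]$. ∎

**Proposition 2.** *There is a universal constant $C_0$ such that, for every $x\in\mathcal X^n$ and every $f$, some $p\in\mathcal P_\mu$ with at most $C_0R(I(x))$ atoms satisfies*
$$p^{\otimes n}(S_{x,f})\ge e^{-I(x)-C_0R(I(x))}.$$

**Proof.** Write $I=I(x)$, $f_i=f(x_i)$ and $d=m+3\le4m$. Let $V_0\subset\mathbb R^n$ be the span of the vectors $w^\lambda$, $\lambda\in\Lambda$. It has dimension at most $m+1$ and contains $w^{\hat\lambda}=(1,\dots,1)$. Split the indices into
$$A=\{i:|\ell_i|\le1\},\qquad B=\{i:|\ell_i|>1\}.$$
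On each part we choose integer multiplicities $k_i\ge0$ and real weights $b_i\ge0$, with $b_i>0$ whenever $k_i>0$. In the sums below, a term with $k_i=0$ is zero.

*Step 1: the indices in $A$.* If $|A|\le2d$, take $k_i=b_i=1$. Otherwise, let $T\subset A$ consist of $d$ indices with the largest values of $f_i$.

The space $V_0+\operatorname{span}(\ell,f)$ has dimension at most $d$. By Carathéodory's theorem for cones, there are weights $b_i\ge0$ on $A\setminus T$, at most $d$ of them nonzero, such that
$$\sum_{A\setminus T}b_iv_i=\sum_{A\setminus T}v_i$$
for every $v$ in this space. Put $k_i=\lfloor b_i\rfloor$ on $A\setminus T$. The removed mass $r=\sum_{A\setminus T}(b_i-k_i)$ is an integer, because $\sum_{A\setminus T}b_i=|A\setminus T|$, and it is at most $d$. On $T$, put $b_i=1$, with $k_i=2$ for $r$ of the indices and $k_i=1$ for the others.

In passing from $b$ to $k$, a mass $r$ has moved to indices where $f$ is at least as large. This changes $\sum_Ab_i\ell_i$ by at most $2d$. Moreover, $\sum_Ak_i\log(k_i/b_i)\le2r\log2\le2d$. In both cases, at most $2d$ multiplicities are nonzero, and
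$$\sum_Ak_i=|A|,\qquad\sum_Ak_if_i\ge\sum_Af_i,\qquad\sum_Ab_iw_i^\lambda=\sum_Aw_i^\lambda,$$
$$\sum_Ak_i\Big(\ell_i+\log\frac{k_i}{b_i}\Big)\le\sum_A\ell_i+4d.$$

*Step 2: the indices in $B$.* Lemma 1 gives $|B|\le\sum_B|\ell_i|\le3I$. Let $\ell^+$ and $\ell^-$ be the positive and negative parts of $\ell$. Apply Lemma 5 to the restriction of $V_0+\operatorname{span}(\ell^+,\ell^-)$ to $B$, with $\theta=m/(m+3I)$. Put $b_i=k_i/(1+\theta)$. Then
$$\sum_Bk_i=|B|,\qquad\sum_Bk_if_i\ge\sum_Bf_i,\qquad\sum_Bb_iw_i^\lambda\le\sum_Bw_i^\lambda,$$
$$\sum_Bk_i\Big(\ell_i+\log\frac{k_i}{b_i}\Big)\le\sum_B\ell_i+\theta\sum_B|\ell_i|+\theta|B|\le\sum_B\ell_i+2m.$$
Since $\log(1+3I)\le m\log(1+3I/m)$, the total number $K$ of nonzero multiplicities in $A\cup B$ satisfies
$$K\le8m+64m\log\big(128(1+3I/m)\big)=O(R(I)).$$

*Step 3: the distribution.* For $k_i>0$, put $\nu_i=b_ie^{-\ell_i}/n$, and let $\nu=\sum_{k_i>0}\nu_i\delta_{x_i}$. By Steps 1 and 2 and Lemma 1, for every $\lambda\in\Lambda$,
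$$\int u_\lambda\,d\nu\le\frac1n\sum_i b_iw_i^\lambda\le\frac1n\sum_i w_i^\lambda\le1.$$
Taking $\lambda=0$ shows that $\sum_i\nu_i\le1$. Furthermore, $\sum_i k_i=n$, $\sum_i k_if_i\ge\sum_i f_i$, and
$$D=\sum_i k_i\log\frac{k_i}{n\nu_i}\le I+4d+2m\le I+18m.$$

Expand $\nu^{\otimes n}$ over sequences of indices, and apply Lemma 4 to the $K$ retained indices. Then apply Lemma 3 with $c=e^{-1/n}$. We obtain $p\in\mathcal P_\mu$ with at most $K+m+1$ atoms and
$$p^{\otimes n}(S_{x,f})\ge\frac{e^{-I-18m-7K-1}}{1+I+18m}.$$
Finally, $m\le\frac32R(I)$ and $\log(1+I+18m)\le m\log(19+I/m)=O(R(I))$. All implied constants are universal. ∎

### 2.4. Proof of Theorem 1.

Every product of laws in $\mathcal P_\mu$ satisfies (2), which gives the two middle inequalities. Since $S\subset\{x:I(x)\ge I(S)\}$, the upper bound follows from (4).

For the lower bound, choose $x\in S$ with $I(x)\le I(S)+1$. Lemma 2 gives $f$ with $S_{x,f}\subset S$, and Proposition 2 gives the law $p$. Since $R(s+1)\le2R(s)$ and $1\le\frac32R(s)$, we may take $C=2C_0+2$. ∎

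## 3. Consequences and limits.

### 3.1. One inequality implies the others.

The statistic $I(x)$ depends on the moments but not on the event. Theorem 1 therefore compares all deviation inequalities with a single one.

**Corollary 1.** *Let $0<\delta<1$ and $s=\log(1/\delta)$, and let $X$ have any law satisfying (2).*

1. *We have $\mathbb P(I(X)\ge s+5R(s))\le\delta$.*
2. *Every deviation event with $\rho_n^{\rm iid}(S)\le\delta$ is contained in $\{x:I(x)\ge s-CR(s)\}$.*
3. *Let $(S_a)$ be any family of deviation events with $\rho_n^{\rm iid}(S_a)\le\delta$ for each $a$. Then $\bigcup_aS_a$ is contained in an event of probability at most*
$$\delta\Big(2+\frac{\log(1/\delta)}m\Big)^{(C+3)m}.$$

**Proof.** For the first claim, use (4) with $r=s+5R(s)$, noting that $(1-\varepsilon)r\ge s-m+\frac52R(s)\ge s+R(s)$. For the second, suppose that $I(S)<s$. Theorem 1 then gives $s\le I(S)+CR(I(S))\le I(S)+CR(s)$. The third claim follows from the second and from (4) with $r=s-CR(s)$. ∎

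The cost in the third claim does not involve the size or the entropy of the family. Applied to a single event, it shows that $\rho_n^{\rm LP}$ exceeds $\rho_n^{\rm iid}$ by at most the same factor.

The first two claims turn a worst-case probabilistic question into a deterministic one. Let $T$ be a quasi-convex statistic with $T(\hat p_x)$ measurable. The smallest threshold $t$ with $\rho_n(\{T(\hat p_x)>t\})\le\delta$ lies between the suprema of $T(\hat p_x)$ over $\{I(x)<s-CR(s)\}$ and over $\{I(x)<s+5R(s)\}$.

### 3.2. Power moments on an interval.

Higher moments were the obstacle to computing the variational bound of Moucer et al. For $I(S)$, the number of unknowns does not grow with $n$. The proof below is in the spirit of the degree principle for symmetric polynomials (Riener 2012).

**Proposition 3.** *Let $\mathcal X\subset\mathbb R$ be an interval and $g(z)=(z,\dots,z^m)$. Let $S$ be a nonempty deviation event that depends only on the power sums $\sigma_j(x)=\sum_i x_i^j$ for $1\le j\le k$, where $k\ge1$. Then $I(S)$ is the infimum of $I(x)$ over the points of $S$ with at most $m+k+1$ distinct entries, and*
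$$\rho_n^{\rm iid}(S)\ge\frac{e^{-I(S)-7(m+k+1)}}{1+I(S)}.$$
*Suppose further that $m$ is fixed, that $S=\{\sum_i x_i\ge t\}$, and that $t$, $\mu$ and the finite endpoints of $\mathcal X$ are rational. Then $I(S)$ can be computed within $\eta$ in time polynomial in $n$, the input length and $\log(1/\eta)$.*

**Proof.** Fix $x\in S$. Put $[a,b]=[\min_i x_i,\max_i x_i]$ and $d=\max(m,k)$. Minimize the continuous function $I$ over the compact set
$$\{y\in[a,b]^n:\sigma_j(y)=\sigma_j(x)\text{ for }j\le k\}\subset S.$$
Among the minimizers, choose $y$ maximizing $\sigma_{d+1}$. Suppose that $y$ has $m+k$ distinct entries in $(a,b)$. We vary these coordinates and freeze the others.

By strict concavity of the logarithm, two optimal polynomials $u_\lambda$ agree at every $y_i$, and hence coincide. Call the optimal polynomial $u$. By Danskin's theorem (1966), a maximum of smooth functions over a compact parameter set is differentiable wherever the maximizer is unique. Applied to $e^I$, it gives $\partial_iI(y)=u'(y_i)/u(y_i)$.

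The gradients of $\sigma_1,\dots,\sigma_k$ are independent, by the Vandermonde determinant. Lagrange's rule therefore gives a polynomial $q$ of degree less than $k$ such that $u'-qu$ vanishes at the $m+k$ chosen entries. Its degree is less than $m+k$, so $u'=qu$ identically. This forces $u$ to be constant. Hence $u=1$ and $I(y)=0$.

Lemma 1 now gives $\sum_i(u_\lambda(y_i)-1)\le0$ for all $\lambda\in\Lambda$. Since $\log v\le v-1$, every sample with the same first $m$ power sums as $y$ also has $I=0$. But $m+k\ge d+1$, so the inverse function theorem lets us increase $\sigma_{d+1}$ while keeping $\sigma_1,\dots,\sigma_d$ fixed. This contradicts the choice of $y$. Thus $y$ has at most $m+k+1$ distinct entries, and $I(y)\le I(x)$.

For the probability bound, apply Lemmas 2, 3 and 4 to $y$ and to $\nu=\frac1n\sum_i\delta_{y_i}/u(y_i)$. In Lemma 4 we then have $D=I(y)$. Now let $I(x)\to I(S)$.

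For the last claim, enumerate the at most $(n+1)^{m+2}$ vectors of multiplicities. For each, the existence of a sample in $S$ with $e^{I}\le v$ is a first-order condition on $v$ over the reals. It has a bounded number of variables and polynomials, and degree $O(n)$. With the number of variables fixed, quantifier elimination takes time polynomial in the degree and the bit length (Basu, Pollack and Roy 1996). It yields univariate polynomials, and the infimum of the admissible $v$ is one of their roots. ∎

### 3.3. Three examples.

**The order of the remainder is optimal.** Let $\mathcal X=\{0,\dots,m\}$, and let the moments fix the uniform law $p$. Then $I(x)=n\,\mathrm{KL}(\hat p_x\|p)$. For $r>0$, the set $S_n=\{I(x)\ge r\}$ is a deviation event. By Wilks' theorem (1938), $2I(X)$ converges in law to $\chi_m^2$. So $I(S_n)\to r$, and for $m\ge2$,
$$\lim_{n\to\infty}\rho_n(S_n)=\frac1{\Gamma(m/2)}\int_r^\infty s^{m/2-1}e^{-s}\,ds\ge\Big(\frac rm\Big)^{m/2-1}e^{-r}.$$
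For $m\ge3$ and $r\ge2m$, the excess over $e^{-r}$ is at least $e^{cR(r)}$, with a universal $c>0$.

**Affine upper functions do not suffice.** Let $\mathcal X=[-1,1]$, $g(z)=z$, $\mu=0$ and $r>0$. Put
$$S_n=\Big\{x:\max_{0\le a\le1/2}\sum_i(ax_i-a^2x_i^2)\ge r\Big\}.$$
Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we have $I\ge r$ on $S_n$. Thus $\rho_n(S_n)\le e^{-r+3R(r)}$ for all $n$.

Let $\xi_i$ be independent random signs, and let $\tau$ be the first $k\ge1$ with $\xi_1+\dots+\xi_k\ge2\sqrt{rk}$. Then $\tau\ge4r$, and $\tau$ is almost surely finite by the law of the iterated logarithm. The martingale differences $Y_i=\xi_i\mathbf 1_{i\le\tau}$ form a point of $S_n$ when $\tau\le n$, as the choice $a=\sqrt{r/\tau}$ shows.

If $H\ge\mathbf 1_{S_n}$ is affine in each coordinate, the bound it certifies is
$$H(0)=\mathbb E H(Y)\ge\mathbb P(\tau\le n),$$
which tends to $1$. This applies to the optimal product-functions of Moucer et al., to mixtures of them, and to all multilinear polynomials. The denominators in $H_\varepsilon$ are what allow it to use more than the martingale property.

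**Convexity cannot be dropped.** Let $\mathcal X=\{-1,1\}$, $g(z)=z$ and $\mu=0$, with $n$ even. The event $S_n=\{\sum_i x_i=0\}$ has $I(S_n)=0$, whereas $\rho_n(S_n)=2^{-n}\binom n{n/2}\to0$.

## 4. Different moments and arbitrary events.

### 4.1. Variables with different moments.

We treat two settings. In the first, the variables form blocks with their own moments. In the second, only the average moment is given, as in the usual statements of Bennett's and Bernstein's inequalities.

**Proposition 4.** *(a) Split the variables into blocks. Let block $b$ have its own data $(\mathcal X_b,g_b,\mu_b)$, with $m_b$ moments, satisfying Assumption 1. Put $m=\sum_bm_b$, and let $I(x)$ be the sum of the block statistics $I_b$. Let $S$ be a nonempty measurable event on which the tuple of block empirical measures leaves a convex set. Its worst-case probability over independent variables lies between $e^{-I-CR(I)}$ and $e^{-I+3R(I)}$, where $I=I(S)$.*

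*(b) Let $S$ be a nonempty deviation event and $I=I(S)$. The supremum of $\mathbb P(X\in S)$ over independent variables with $\frac1n\sum_i\mathbb E\,g(X_i)=\mu$ lies between $e^{-I-CR(I)}$ and $6^me^{-I+3R(I)}$.*

**Proof.** (a) The product of the block functions $H_\varepsilon$ has expectation $1$ and is at least $\varepsilon^me^{(1-\varepsilon)I(x)}$. This gives the upper bound as in (4).

For $x\in S$, the proof of Lemma 2 gives one function $f_b$ per block such that $S$ contains the product of the sets $S_{x^{(b)},f_b}$. Apply Proposition 2 in each block. By concavity,
$$\sum_bm_b\log(2+I_b/m_b)\le R(I(x)),$$
and we conclude as in Section 2.4.

(b) The lower bound is that of Theorem 1. Appendix A shows that $\mathbb E\,e^{(1-\varepsilon)I(X)}\le(6/\varepsilon)^m$, and the upper bound follows as in (4). ∎

### 4.2. Arbitrary events for i.i.d. variables.

For a general event, the moment constraints can still be replaced by the penalty $I(x)$. Define
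$$e^{-J(S)}=\sup_q\int_Se^{-I(x)}\,dq^{\otimes n}(x),$$
where $q$ ranges over all laws on $\mathcal X$, with no constraint.

**Theorem 2.** *Let $S\subset\mathcal X^n$ be measurable and $J=J(S)$. If $J<\infty$, then*
$$e^{-J}\le\rho_n^{\rm iid}(S)\le e^{-J+7R(J)}.$$
*If $J=\infty$, then $\rho_n^{\rm iid}(S)=0$.*

**Proof.** The lower bound uses the reverse information projection (see Larsson, Ramdas and Ruf 2025). Let $q$ be finitely supported, and let $u$ maximize $\int\log u_\lambda\,dq$ over $\Lambda$. As in Lemma 1, the measure $\nu=q/u$ satisfies $\int u_\lambda\,d\nu\le1$ for all $\lambda\in\Lambda$. Lemma 3 and the inequality $\prod_i u(x_i)\le e^{I(x)}$ give
$$\rho_n^{\rm iid}(S)\ge\int_Se^{-I}\,dq^{\otimes n}.$$
For general $q$, apply this to the empirical measure of $N$ independent draws from $q$. Take expectations, keep only the terms with $n$ distinct indices, and let $N\to\infty$. The upper bound is proved in Appendix A. ∎

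For example, let $S$ be the rejection region of any test of $\mathcal P_\mu$ that has level $\delta$ under i.i.d. sampling. Take $0<\delta<\eta<1$ and $r=\log(\eta/\delta)$. The lower bound gives
$$q^{\otimes n}(S)\le q^{\otimes n}(I>r)+\eta$$
for every alternative $q$. By (4), the test $\{I>r\}$ has level at most $(\delta/\eta)e^{3R(r)}$. This is a finite-sample counterpart of the asymptotic optimality results of Hoeffding (1965) and Kitamura (2001).

## 5. Conclusion and future works.

**Conclusion.** For independent variables with $m$ common moments, the optimal exponent of every deviation event is $I(S)+O(m\log(2+I(S)/m))$. One family of upper functions proves the bound for all events, and i.i.d. laws with few atoms nearly attain it. Product-functions thus determine the answer, provided that they are optimized separately at each point of the event.

**Future works.** The constant $C$ from our proof is large, and the formula is informative only when $I(S)$ is large compared with $m$. Both matter for numerical use. When every variable has its own prescribed moments, Proposition 4(a) has a remainder of order at least $n$, and a different formula is needed. Classes defined by infinitely many constraints, such as unimodal or sub-Gaussian laws, are not covered either.

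## Appendix A. Upper bounds for Section 4.

Let $X_1,\dots,X_n$ be independent, with each $g(X_i)$ integrable and $\frac1n\sum_i\mathbb E\,g(X_i)=\mu$. Write $L(\lambda)=\prod_i u_\lambda(X_i)$ and $I=I(X)$. Fix $0<\varepsilon<1$, and put
$$\alpha=1-\varepsilon,\qquad\gamma=\alpha\varepsilon,\qquad h(y)=(1+y/2)^{-1}-1+y/2\ge0\quad(y\ge-1).$$

We have $(1+y)^\alpha\le1+\alpha y-\gamma h(y)$ for $y\ge-1$. Indeed, the two sides agree to first order at $0$. Comparing second derivatives reduces the claim to $4v^{2-\alpha}\le(1+v)^3$ for $v=1+y>0$. This follows from $4v\le(1+v)^2$ and $v^{1-\alpha}\le1+v$.

Define
$$\Psi(\lambda)=\sum_i\mathbb E\,h(u_\lambda(X_i)-1),\qquad M=\int_\Lambda e^{-\gamma\Psi}\,d\lambda\in(0,\infty).$$
Use independence, the inequality $v\le e^{v-1}$, and the identity $\sum_i\mathbb E[u_\lambda(X_i)-1]=0$. They give
$$\mathbb E\,L(\lambda)^\alpha\le e^{-\gamma\Psi(\lambda)},\qquad\mathbb E\,L(\lambda/2)^{-1}\le e^{\Psi(\lambda)}.\tag{5}$$
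Put
$$\Phi_1=\frac1M\int_\Lambda L(\lambda)^\alpha\,d\lambda,\qquad\Phi_2=\frac1M\int_\Lambda L(\lambda/2)^\gamma\,d\lambda>0.$$
Then
$$\mathbb E\,\Phi_1\le1,\qquad\mathbb E\,\Phi_2^{-1/\gamma}\le1,\qquad\Phi_1\ge(\varepsilon/2)^me^{\alpha^2I}\Phi_2.\tag{6}$$

The first bound is immediate from (5). For the second, Jensen's inequality under the probability measure $M^{-1}e^{-\gamma\Psi}d\lambda$ gives
$$\Phi_2^{-1/\gamma}\le\frac1M\int_\Lambda L(\lambda/2)^{-1}e^{-\Psi(\lambda)}e^{-\gamma\Psi(\lambda)}\,d\lambda,$$
and we apply (5). For the third, restrict the integral in $\Phi_1$ to the points $\alpha\hat\lambda+\varepsilon\lambda/2$ with $\lambda\in\Lambda$. At such a point, log-concavity shows that $L$ is at least $e^{\alpha I}L(\lambda/2)^\varepsilon$.

**The bound in Proposition 4(b).** Hölder's inequality and (6) give $\mathbb E(\Phi_1/\Phi_2)^{1/(1+\gamma)}\le1$. Hence
$$\mathbb E\,e^{\alpha^2I/(1+\gamma)}\le(2/\varepsilon)^m.$$
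Since $\alpha^2/(1+\gamma)\ge1-3\varepsilon$, replacing $\varepsilon$ by $\varepsilon/3$ proves the claim. ∎

**The upper bound in Theorem 2.** Let the $X_i$ be i.i.d. with law $p\in\mathcal P_\mu$, and let $q_\lambda$ be the law proportional to $u_\lambda^\alpha\,p$. By (5), Jensen's inequality and the definition of $J$,
$$\mathbb E[\mathbf 1_Se^{-\alpha I}L(\lambda)^\alpha]=\mathbb E[L(\lambda)^\alpha]\int_Se^{-\alpha I}\,dq_\lambda^{\otimes n}\le e^{-\gamma\Psi(\lambda)}e^{-\alpha J}.$$
Integrating in $\lambda$ and using (6) gives
$$\mathbb E[\mathbf 1_Se^{-\gamma I}\Phi_2]\le(2/\varepsilon)^me^{-\alpha J}.$$
If $J=\infty$, this already shows that $p^{\otimes n}(S)=0$. Otherwise, put $a=1/(1+3\gamma)$ and write
$$\mathbf 1_S=\big(\mathbf 1_Se^{-\gamma I}\Phi_2\big)^a\big(\Phi_2^{-1/\gamma}\big)^{a\gamma}\big(e^{I/2}\big)^{2a\gamma}.$$
Proposition 1 gives $\mathbb E\,e^{I/2}\le2^m$. For $\varepsilon\le1/8$, Hölder's inequality then yields
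$$p^{\otimes n}(S)\le(4/\varepsilon)^me^{-a\alpha J}\le(4/\varepsilon)^me^{-(1-4\varepsilon)J}.$$
With $4\varepsilon=m/(2m+J)$, the right side is at most $(16e)^me^{-J+R(J)}\le e^{-J+7R(J)}$. ∎
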